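\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rad}{\tilde{\Re}(\mathcal{H}_{\mathcal{L}})}

\title{A Short Proof of a Corrected Error Bound\\ for Dynamic Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic transfer learning predicts on a new target task from the histories of an evolving source and an evolving target. The main theorem of Wu and He (2022) bounds the error on this task by historical empirical errors, a drift term, a Rademacher complexity and a confidence term. However, the theorem is false as printed, for every number of time stamps. In this paper, we correct its drift and confidence terms, show that the corrected constants are optimal, and give a short proof from first principles. For a fixed hypothesis, as in the original statement, the proof is a telescoping sum followed by Hoeffding's inequality, and the Rademacher term is unnecessary. For all hypotheses at once, a single induction on convex functions replaces both McDiarmid's inequality and ghost-sample symmetrization.
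\end{abstract}

\section{Introduction}
Transfer learning uses data from one task to predict on another, and its guarantees depend on how far apart the two tasks are \citep{bendavid}. In many applications the tasks also move over time. The learner then holds samples from $N$ past versions of a source task and $N$ past versions of a target task, and is evaluated on version $N+1$ of the target.

\citet{wuhe} formulated this problem. Their Theorem~1 concerns $\mu$-admissible losses that satisfy the triangle inequality. It asserts that, for each hypothesis $h$ and each $\delta$, with probability at least $1-\delta$,
\begin{equation}\label{eq:printed}
\epsilon^t_{N+1}(h)\le \hat\epsilon(h)+\frac{N+2}{2}\big(\tilde d+\tilde\lambda\big)+\Rad+\frac{\mu}{N}\sqrt{\frac{\log(1/\delta)}{2\tilde m}}.
\end{equation}
Here $\hat\epsilon$ is the mean of the $2N$ historical empirical errors, $\tilde d$ and $\tilde\lambda$ are the largest one-step changes of the marginals and of the labels, $\tilde\Re$ is an average Rademacher complexity, and $\tilde m$ is the total sample size. Nevertheless, Eq.~\eqref{eq:printed} fails already for the zero-one loss. Its coefficient of $\tilde\lambda$ is too small, and so is its last term.

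We therefore do not prove Eq.~\eqref{eq:printed} in general, since no proof exists. We prove the bound of the same form with the optimal constants, in the same setting. This paper makes three contributions:
\begin{itemize}
\item We give a short, self-contained proof of the corrected bound, both for a fixed hypothesis and uniformly over the class (Theorem~\ref{thm:main}). It allows arbitrary sample sizes and does not need the triangle inequality.
\item We recover Eq.~\eqref{eq:printed} under explicit conditions (Corollary~\ref{cor:printed}).
\item We refute Eq.~\eqref{eq:printed} for every $N\ge1$, and show that none of the constants we change can be lowered (Theorem~\ref{thm:sharp}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:analysis} states the results and outlines the argument. Section~\ref{sec:cases} gives explicit counterexamples, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

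\section{Related Work}\label{sec:related}
\subsection{Transfer Learning}
\citet{bendavid} compare the errors on two tasks through the $L^1$-divergence and the difference of the labeling functions. Our one-step estimate is their argument, with a factor $1/2$ retained. They also apply Hoeffding's inequality to the weighted empirical error of a fixed hypothesis. \citet[Theorem~5.2]{zhang} prove a uniform bound for several weighted sources, with the same confidence term as ours. Apart from an absolute value in their Rademacher complexity, our uniform inequality also follows from theirs and our drift estimate. We thus claim no novelty for the form of that inequality, and our proof does not use their result.

\subsection{Learning under Drift}
The simplest earlier proof that we know of a bound of this kind is that of \citet[Theorem~1]{mohri}, who observe one example per distribution. They apply the inequality of \citet{mcdiarmid} to a supremum, split its expectation, and appeal to symmetrization. \citet{wuhe} follow the same plan. The constants of Eq.~\eqref{eq:printed} are quoted in later work \citep{wang}, and we know of no earlier correction.

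\subsection{Inductive Comparison Arguments}
Replacing one summand at a time is a classical device. It is used for tail bounds by \citet{bentkus} and for contraction inequalities by \citet{maurer}, and the martingale proof of McDiarmid's inequality is of the same kind. The auxiliary function in our induction is a partially symmetrized Rademacher average, of the type used as a potential in online learning by \citet{rakhlin}. We combine these ideas so that concentration and symmetrization come from the same step.

\section{Problem Setting}\label{sec:setting}
A task is a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{0,1\}$ as in the original theorem. Let $\cH$ be a nonempty class of measurable maps $\mathcal X\to\mathcal Y$, let $\cL:\mathcal Y\times\mathcal Y\to\mathbb R$ be a loss, and put $\cH_\cL=\{(x,y)\mapsto\cL(h(x),y):h\in\cH\}$.

\begin{definition}[\textbf{Task Chain}]
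List the source tasks backwards in time and then the target tasks forwards:
\[
(\cD_0,\dots,\cD_{2N})=(\cD^s_N,\dots,\cD^s_1,\cD^t_1,\dots,\cD^t_{N+1}).
\]
Task $\cD_k$ has marginal $P_k$ on $\mathcal X$, labeling function $f_k(x)=\Pr_{\cD_k}[y=1\mid x]$, and error $\epsilon_k(h)=\E_{\cD_k}\cL(h(x),y)$. In particular, $\epsilon_{2N}=\epsilon^t_{N+1}$.
\end{definition}

Neighbors in this chain are the meta-pairs of \citet{wuhe}. For each $k<2N$ we draw $m_k\ge1$ examples $(x_{ki},y_{ki})$ from $\cD_k$, with all examples independent. Let $\hat\epsilon_k(h)$ be the mean loss of $h$ on them. As in the original theorem, this uses the true labels, including on target tasks. With sums over $0\le k<2N$, put
\[
\bar\epsilon=\frac1{2N}\sum_k\epsilon_k,\qquad
\hat\epsilon=\frac1{2N}\sum_k\hat\epsilon_k,\qquad
\tilde m=\sum_k m_k,\qquad
m_*=\frac{4N^2}{\sum_k 1/m_k}.
\]
By the Cauchy--Schwarz inequality, $m_*\le\tilde m$, with equality exactly when all $m_k$ are equal. We write $Pu$ for $\int u\,dP$.

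For statements about all hypotheses at once, we use the usual measurability convention: $\cH$ has a countable subclass such that every $h\in\cH$ is a pointwise limit of a sequence from it. Statements about a fixed $h$ do not need this convention.

\section{The Proposed Analysis}\label{sec:analysis}
We state the corrected bound and its optimality, and then describe the parts of the proof.

\subsection{Error Bounds}
The quantities in the next three definitions are those of \citet{wuhe}, written along the chain.

\begin{definition}[\textbf{$\mu$-admissibility}]
For $\mu>0$, the loss is $\mu$-admissible if, whenever $x\in\mathcal X$, $y,y'\in\mathcal Y$ and $h,h'\in\cH$,
\[
|\cL(h'(x),y)-\cL(h(x),y)|\le\mu|h'(x)-h(x)|,\qquad
|\cL(h(x),y')-\cL(h(x),y)|\le\mu|y'-y|.
\]
\end{definition}

\begin{definition}[\textbf{Drift}]
Let $d_1(P,P')=2\sup_Q|P(Q)-P'(Q)|$, where $Q$ ranges over measurable subsets of $\mathcal X$. Set
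\[
\tilde d=\mu\max_{1\le k\le 2N}d_1(P_{k-1},P_k),\qquad
\tilde\lambda=\mu\max_{1\le k\le 2N}\min\big\{P_{k-1}|f_k-f_{k-1}|,\ P_k|f_k-f_{k-1}|\big\}.
\]
\end{definition}

\begin{definition}[\textbf{Average Rademacher Complexity}]
With uniform signs $\sigma_{ki}$, independent of each other and of the data,
\[
\Rad=\frac1{2N}\sum_{k<2N}\E\sup_{h\in\cH}\frac2{m_k}\sum_{i=1}^{m_k}\sigma_{ki}\,\cL(h(x_{ki}),y_{ki}).
\]
\end{definition}
This complexity vanishes for a single hypothesis and is monotone in $\cH$, so it is nonnegative.

Finally, fix $\kappa>0$ such that each function in $\cH_\cL$ takes its values in an interval of length $\kappa\mu$. Such a $\kappa$ always exists, because $\cL$ has at most four values. \emph{If the loss is $\mu$-admissible and nonnegative, with $\cL(y,y)=0$, we may take $\kappa=1$}, since
\[
0\le\cL(h(x),y)=\cL(h(x),y)-\cL(h(x),h(x))\le\mu .
\]
We carry $\kappa$ only to cover every loss allowed by the original statement.

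\begin{theorem}\label{thm:main}
Let $\cL$ be $\mu$-admissible and let $\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item For each $h\in\cH$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\epsilon^t_{N+1}(h)\le\hat\epsilon(h)+\frac{2N+1}{2}\Big(\frac\kappa2\,\tilde d+\tilde\lambda\Big)+\kappa\mu\sqrt{\frac{\log(1/\delta)}{2m_*}}.
\end{equation}
\item With probability at least $1-\delta$, Eq.~\eqref{eq:main} with $\Rad$ added to its right side holds for all $h\in\cH$ simultaneously.
\end{enumerate}
\end{theorem}

Part (a) has the quantifiers of the original statement. Part (b) is the stronger form at which the original proof aims, and it applies to a learned hypothesis. For $\kappa=1$, it differs from Eq.~\eqref{eq:printed} in three places: (i) the coefficient of $\tilde d$ falls by $3/4$; (ii) the coefficient of $\tilde\lambda$ rises by $(N-1)/2$; and (iii) $m_*$ replaces $N^2\tilde m$ in the confidence term. This comparison gives conditions under which the printed terms are valid.

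\begin{corollary}\label{cor:printed}
In the setting of Theorem~\ref{thm:main}, suppose that $\kappa=1$.
\begin{enumerate}[label=(\alph*)]
\item If $N=1$ and $m_0=m_1$, then with probability at least $1-\delta$, Eq.~\eqref{eq:printed} holds for all $h\in\cH$.
\item If $2(N-1)\tilde\lambda\le3\tilde d$, then Theorem~\ref{thm:main} holds with the drift term $\frac{N+2}2(\tilde d+\tilde\lambda)$. If also $\mu\sqrt{\log(1/\delta)/(2m_*)}\le\Rad$, then for each $h$, Eq.~\eqref{eq:printed} holds with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}

In general, the constants of Eq.~\eqref{eq:main} are forced.

\begin{theorem}\label{thm:sharp}
Take $\mathcal X=\mathbb R$, the zero-one loss with $\mu=\kappa=1$, and $\cH=\{h\}$ with $h\equiv0$. Fix $N\ge1$, positive integers $n_0,\dots,n_{2N-1}$, and constants $\alpha,\beta,c>0$. Suppose that
\[
\epsilon^t_{N+1}(h)\le\hat\epsilon(h)+\alpha\tilde d+\beta\tilde\lambda+\Rad+c\sqrt{\frac{\log(1/\delta)}{2m_*}}
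\]
holds with probability at least $1-\delta$ for all tasks with deterministic labels, all $\delta\in(0,1)$, and all sample sizes $m_k=qn_k$ with $q=1,2,\dots$. Then
\[
\alpha\ge\frac{2N+1}4,\qquad\beta\ge\frac{2N+1}2,\qquad c\ge1.
\]
\end{theorem}

Eq.~\eqref{eq:printed} has $\beta=(N+2)/2$ and $c=N^{-1}\sqrt{m_*/\tilde m}$, which does not depend on $q$. Its $\beta$ is too small whenever $N\ge2$. Its $c$ is too small except in the case of Corollary~\ref{cor:printed}(a). We make no optimality claim for the Rademacher term in Theorem~\ref{thm:main}(b).

\subsection{Proof Framework}
The proof of Theorem~\ref{thm:main} has three components.

\subsubsection{Drift along the Chain}
Each link raises the error by at most $\Delta=\frac\kappa2\tilde d+\tilde\lambda$. The historical tasks lie $1,2,\dots,2N$ links from the newest one, so $\epsilon_{2N}\le\bar\epsilon+\frac{2N+1}2\Delta$. This step is deterministic and treats source and target tasks alike.

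\subsubsection{One Hypothesis}
For a fixed $h$, the empirical error $\hat\epsilon(h)$ is a sum of independent bounded variables, and its mean is $\bar\epsilon(h)$. Hoeffding's bound finishes part (a). No supremum over $\cH$ is formed.

\subsubsection{All Hypotheses}
The usual route to part (b) rests on two separate results. McDiarmid's inequality is proved with a Doob martingale and Hoeffding's lemma. The symmetrization inequality is proved by exchanging examples with a ghost sample. We instead replace the maximum over $\cH$ by an arbitrary convex $1$-Lipschitz function $F$. For one random vector $V$, symmetrization is then the midpoint inequality
\[
F(\E V-V)\le\tfrac12F(2\E V)+\tfrac12F(-2V)
\]
followed by Jensen's inequality, and concentration is Hoeffding's lemma. Translates and averages of such functions are again convex and $1$-Lipschitz. The case of one vector therefore iterates, with no loss in the constants (Lemma~\ref{lem:convex}).

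\section{Case Studies}\label{sec:cases}
We give three explicit counterexamples to Eq.~\eqref{eq:printed}. All use the zero-one loss, which is $1$-admissible and satisfies the triangle inequality. All marginals are uniform on $[0,1]$, so $\tilde d=0$. We test $h\equiv0$, whose loss on $(x,y)$ is $y$.

In the first two examples, $\cH$ consists of the two constant classifiers and every $m_k$ equals $m$. The identity $\max(A,B)=\frac12(A+B)+\frac12|A-B|$ then gives $\Rad=\frac1m\E|\sum_{i\le m}\sigma_i|\le1/\sqrt m$.

\paragraph{Drifting labels.}
Let $N=2$, $m=10^4$, $\delta=e^{-2}$ and $f_k(x)=\mathbf 1[x>1-k/4]$. Then $\tilde\lambda=1/4$ and $\epsilon_k(h)=k/4$. Eq.~\eqref{eq:printed} requires $1\le\hat\epsilon(h)+0.5+0.01+0.0025$, that is, $\hat\epsilon(h)\ge0.4875$. But $\hat\epsilon(h)$ has mean $0.375$ and variance at most $1/160000$. By Chebyshev's inequality, Eq.~\eqref{eq:printed} holds with probability below $0.001$, whereas $1-\delta>0.86$.

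\paragraph{Identical tasks.}
Let $N\ge2$, $m=100$, $\delta=e^{-\tilde m}$ and $f_k(x)=\mathbf 1[x>1/2]$ for all $k$. With probability $2^{-\tilde m}>\delta$, every sampled label is $0$. The left side of Eq.~\eqref{eq:printed} is $1/2$, while its right side is then at most $0.1+1/(N\sqrt2)<0.46$.

\paragraph{Unequal sample sizes.}
Keep these identical tasks, and let $N=1$, $\cH=\{h\}$, $m_0=1$, $m_1=99$ and $\delta=e^{-2}$. With probability $1/4>\delta$, the source label is $0$ and a majority of the target labels are $0$. The right side of Eq.~\eqref{eq:printed} is then at most $0.25+0.1<1/2$.

\medskip
In the last two examples all tasks coincide. They therefore remain counterexamples if $d_1$ is computed on joint distributions instead of marginals.

\section{Conclusion}\label{sec:conclusion}
The error bound of \citet{wuhe} needs a larger coefficient for label drift and a larger confidence term. Once corrected, it follows from a telescoping sum, Hoeffding's lemma and convexity. The drift coefficients and the confidence constant obtained in this way are optimal for the zero-one loss.

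\appendix
\section{Appendices}
The first lemma is due to \citet{hoeffding}, and we include its standard proof. The second is needed only for Theorem~\ref{thm:main}(b).

\begin{lemma}[\textbf{Hoeffding's lemma}]\label{lem:hoeffding}
If $W$ takes values in an interval of length $c$, then $\log\E e^{tW}\le t\,\E W+t^2c^2/8$ for all $t>0$.
\end{lemma}
\begin{proof}
The function $\psi(t)=\log\E e^{tW}$ has $\psi(0)=0$ and $\psi'(0)=\E W$. Also, $\psi''(t)$ is the variance of $W$ under the law reweighted by $e^{tW-\psi(t)}$. This is at most $c^2/4$, because $W$ is within $c/2$ of the midpoint of the interval. Integrate twice.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $V_1,\dots,V_n$ be random vectors in $\mathbb R^p$ and let $\sigma_1,\dots,\sigma_n$ be uniform signs, all independent. Suppose that each coordinate of $V_i$ takes values in an interval of length $c_i$. If $F:\mathbb R^p\to\mathbb R$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$, then for all $t>0$,
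\[
\log\E\exp\Big(tF\Big(\sum_i(\E V_i-V_i)\Big)\Big)\le t\,\E F\Big(2\sum_i\sigma_iV_i\Big)+\frac{t^2}8\sum_ic_i^2 .
\]
\end{lemma}
\begin{proof}
Let $n=1$. The variable $W=F(\E V_1-V_1)$ takes values in an interval of length $c_1$. By convexity and Jensen's inequality,
\[
\E W\le\tfrac12F(2\E V_1)+\tfrac12\E F(-2V_1)\le\tfrac12\E F(2V_1)+\tfrac12\E F(-2V_1)=\E F(2\sigma_1V_1),
\]
so Lemma~\ref{lem:hoeffding} gives the claim.

For $n>1$, the function $G(u)=\E F(u+2\sum_{i<n}\sigma_iV_i)$ is convex and $1$-Lipschitz. Condition on $V_n$ and apply the case $n-1$ to $F(\,\cdot+\E V_n-V_n)$. This bounds the left side by
\[
\log\E e^{tG(\E V_n-V_n)}+\frac{t^2}8\sum_{i<n}c_i^2 .
\]
Now apply the case $n=1$ to $G$ and $V_n$, and use $\E G(2\sigma_nV_n)=\E F(2\sum_{i\le n}\sigma_iV_i)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We bound $\epsilon_{2N}-\bar\epsilon$ deterministically, and then $\bar\epsilon-\hat\epsilon$ with high probability.

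\begin{proof}
\emph{Drift.} Fix $h$ and put $u_k(x)=(1-f_k(x))\cL(h(x),0)+f_k(x)\cL(h(x),1)$. Then $\epsilon_k(h)=P_ku_k$, and admissibility gives $|u_k-u_{k-1}|\le\mu|f_k-f_{k-1}|$. Every $u_j$ takes values in an interval $I$ of length $\kappa\mu$, so
\[
(P_k-P_{k-1})u_j=\int_I\big(P_k[u_j>s]-P_{k-1}[u_j>s]\big)\,ds\le\frac\kappa2\,\tilde d .
\]
Use the better of the two decompositions
\begin{align*}
\epsilon_k(h)-\epsilon_{k-1}(h)&=(P_k-P_{k-1})u_k+P_{k-1}(u_k-u_{k-1})\\
&=(P_k-P_{k-1})u_{k-1}+P_k(u_k-u_{k-1})
\end{align*}
to get $\epsilon_k(h)-\epsilon_{k-1}(h)\le\Delta:=\frac\kappa2\tilde d+\tilde\lambda$. Hence $\epsilon_{2N}(h)\le\epsilon_k(h)+(2N-k)\Delta$. Averaging over $0\le k<2N$ gives
\begin{equation}\label{eq:drift}
\epsilon_{2N}(h)\le\bar\epsilon(h)+\frac{2N+1}2\,\Delta\qquad\text{for every }h\in\cH.
\end{equation}

\emph{Part (a).} The variables $V_{ki}(h)=\cL(h(x_{ki}),y_{ki})/(2Nm_k)$ are independent and sum to $\hat\epsilon(h)$. They lie in intervals of lengths $\kappa\mu/(2Nm_k)$, and the squares of these lengths sum to $v=\kappa^2\mu^2/m_*$. Let $Z=\bar\epsilon(h)-\hat\epsilon(h)$. Lemma~\ref{lem:hoeffding}, applied to each $\E V_{ki}(h)-V_{ki}(h)$, gives
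\begin{equation}\label{eq:mgf}
\E e^{tZ}\le e^{t^2v/8}\qquad(t>0).
\end{equation}
Take $r=\sqrt{v\log(1/\delta)/2}$ and $t=4r/v$. By Markov's inequality, $\Pr[Z>r]\le e^{-2r^2/v}=\delta$. With Eq.~\eqref{eq:drift}, this proves (a).

\emph{Part (b).} Let $\cH'\subseteq\cH$ be finite and nonempty. Apply Lemma~\ref{lem:convex} to the vectors $V_{ki}=(V_{ki}(h))_{h\in\cH'}$, with $F$ the largest coordinate. Since $F$ is subadditive,
\[
\E F\Big(2\sum_{k,i}\sigma_{ki}V_{ki}\Big)\le\sum_k\E F\Big(2\sum_i\sigma_{ki}V_{ki}\Big)\le\Rad .
\]
Thus Eq.~\eqref{eq:mgf} holds for $Z=\max_{h\in\cH'}(\bar\epsilon(h)-\hat\epsilon(h))-\Rad$, and again $\Pr[Z>r]\le\delta$. Let $\cH'$ increase to the countable subclass of Section~\ref{sec:setting}. The events $\{Z>r\}$ increase, so their union has probability at most $\delta$. By bounded convergence, $\bar\epsilon-\hat\epsilon$ has the same supremum over that subclass as over $\cH$. With Eq.~\eqref{eq:drift}, this proves (b).
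\end{proof}

\subsection{Proof of Corollary~\ref{cor:printed}}
We compare Eq.~\eqref{eq:main} with Eq.~\eqref{eq:printed} term by term.

\begin{proof}
For $\kappa=1$, the drift term of Eq.~\eqref{eq:main} minus that of Eq.~\eqref{eq:printed} is $\frac{N-1}2\tilde\lambda-\frac34\tilde d$. This is nonpositive in both cases. In case (a) the confidence terms coincide, so Theorem~\ref{thm:main}(b) applies. Under the last assumption of case (b), the confidence term of Theorem~\ref{thm:main}(a) is at most $\Rad$, which gives Eq.~\eqref{eq:printed}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
One family of tasks attains equality in Eq.~\eqref{eq:drift}, and another determines the confidence constant. Throughout, $\Rad=0$.

\begin{proof}
\emph{Drift coefficients.} Let $a,b\ge0$ with $2N(a+b)\le1$. Let $P_k$ be uniform on $[ka,1+ka]$, and let $f_k(x)=\mathbf 1[x>1-kb]$. Then $\epsilon_k(h)=k(a+b)$ and $\tilde d=2a$. The functions $f_{k-1}$ and $f_k$ differ on an interval of length $b$ inside $[ka,1]$, where both marginals have density $1$. Hence $\tilde\lambda=b$.

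As $q\to\infty$ with $\delta$ fixed, the confidence term tends to $0$. By the law of large numbers, $\epsilon_{2N}(h)-\hat\epsilon(h)$ tends in probability to $\frac{2N+1}2(a+b)$. The assumed bound therefore forces
\[
2\alpha a+\beta b\ge\frac{2N+1}2(a+b).
\]
Taking $a>0=b$ and then $b>0=a$ gives the claims on $\alpha$ and $\beta$.

\emph{Confidence constant.} Let every $P_k$ be uniform on $[0,1]$, and let $f_k(x)=\mathbf 1[x>1/2]$. Then $\tilde d=\tilde\lambda=0$, and $\hat\epsilon(h)$ has mean $1/2=\epsilon_{2N}(h)$ and variance $1/(4m_*)$. Apply the central limit theorem to the $2N$ independent sample means. As $q\to\infty$, the variable $2\sqrt{m_*}\,(1/2-\hat\epsilon(h))$ converges in law to a standard normal variable $\xi$. The probability that the assumed bound fails thus tends to
\[
\Pr\big[\xi>c\sqrt{2\log(1/\delta)}\big].
\]
Since $\log\Pr[\xi>s]\sim-s^2/2$ as $s\to\infty$, this equals $\delta^{c^2+o(1)}$ as $\delta\to0$. If $c<1$, it exceeds $\delta$ for small $\delta$, a contradiction.
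\end{proof}

\subsection{More Discussion}
\paragraph{The two faulty steps.}
Both discrepancies can be traced to Appendix~A.1 of the arXiv version of \citet{wuhe}. First, the sum $\sum_{j=1}^N(\epsilon^t_{N+1}(h)-\epsilon^t_1(h))$ is bounded there by $N(\tilde d+\tilde\lambda)$. Each of its $N$ terms spans $N$ links, so the factor should be $N^2$. This turns $(N+2)/2$ into $(2N+1)/2$. Second, the bounded-differences estimate uses $\mu/(m^s_jN)\le\mu/(\tilde mN)$, where $m^s_j$ is the size of one source sample. Since $m^s_j<\tilde m$, the inequality goes the other way.

\paragraph{The role of $\kappa$.}
The original hypotheses do not bound the range of the loss in terms of $\mu$. For $\cH=\{h\}$ and $K>0$, the loss $\cL(y',y)=Ky'$ satisfies the triangle inequality and is $\mu$-admissible for every $\mu>0$. On identical tasks with $\Pr[h(x)=1]=1/2$, the fluctuations of $\hat\epsilon(h)$ are proportional to $K$. Some dependence on the range is therefore necessary in this generality.

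\paragraph{Other divergences.}
The $L^1$-divergence enters the proof only through the estimate $\epsilon_k(h)-\epsilon_{k-1}(h)\le\Delta$. If another divergence supplies such a $\Delta$ for all $k$ and $h$, both parts of Theorem~\ref{thm:main} hold with the drift term $\frac{2N+1}2\Delta$, by the same proof.

\end{document}
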